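\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{enumerate,cite}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\name}{\textsc{LedgerFL}}
\newcommand{\aug}{\textsc{AugFL}}
\newcommand{\etal}{\textit{et al}.}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ov}{ov}
\allowdisplaybreaks

\begin{document}

\title{\name{}: Lending a Pretrained Model to Federated Clients at Optimal Exposure}
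\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A private pretrained model (PM) at the server can reduce the data needed for federated learning, but clients may use the same service to copy the PM. We determine how much exposure is necessary. For every PM and every bounded loss, we construct a server, \name{}, with the following property. If the PM reduces the data requirement by a factor $s$, then the clients learn at most $O(s)$ times what their own data already reveal about it. This holds when they all collude, have unlimited computation, and open exponentially many sessions with fabricated data. The factor $s$ is optimal even for honest clients. A second version protects against coalitions hidden among arbitrary anonymous traffic. When the PM is a $k$-dimensional linear representation, we find the cost of copying it. Our server attains the optimal error rate and forces an attacker to collect $\Theta(k)$ clients' worth of real data, which no server can improve. In contrast, every memoryless server with the optimal rate can be copied with $O(1)$ clients' worth. The general servers need not be computationally efficient. For linear representations and $\Theta(k)$ samples per client, we give a polynomial-time server that loses only a factor logarithmic in the number of sessions.
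\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{C}{lients} in federated learning (FL)~\cite{mcmahan} often have too little data to train a model from scratch. A pretrained model (PM) can make up the difference, but its owner may be unwilling to part with it. Yue \etal~\cite{augfl} therefore keep the PM at the server. In their algorithm, \aug{}, it acts on the clients' small model through a regularizer, and neither its parameters nor its representations are transmitted.

Keeping the PM at the server does not by itself keep it secret. The clients of \aug{} can jointly compute the gradient of the regularizer from each broadcast. Encryption can hide the broadcasts, but the trained model must be delivered in the end. Clients can then alter their data, or synthesize new data from the model just received, and train again. This raises the question: \textit{can a server deliver the data savings of its PM and still prevent its clients from copying that PM?}

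The theory of model extraction suggests that it cannot. Every accurate prediction service can be distilled by an unbounded adversary who is able to sample honest queries~\cite{gms}. The setting of~\cite{augfl}, however, has a special feature. An honest query is a labeled dataset, and labeled data are exactly what the clients lack. A dataset that the PM explains much better than the clients' past answers do is evidence of real data. We show that a server can accept this evidence as payment, and that it can be neither forged nor spent twice.

Our contributions are as follows.
\begin{itemize}
\item We prove a budget inequality for an arbitrary PM (Theorem~\ref{thm:budget}). Clients whose data carry $b$ nats about the PM obtain at most about $b/\lambda$ PM-generated models in expectation, where $\lambda$ is a price set by the server.
\item We give a server that never refuses, keeps the learning guarantee of the PM, and is differentially private for its clients. When it saves a factor $s$ in data, it multiplies the clients' information about the PM by $O(s)$ (Theorem~\ref{thm:closed}). This factor cannot be improved (Theorem~\ref{thm:opt}).
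\item We give a server for anonymous users that charges each coalition for its own answers, without knowing which sessions belong to it (Theorem~\ref{thm:open}).
\item For a $k$-dimensional representation in $\R^d$ and $m$ samples per client, we show that copying costs $\Theta(km)$ real samples against the best server and only $O(m)$ against any rate-optimal memoryless server (Theorem~\ref{thm:linear}). Without a server it costs $\Omega(kd)$. We also give an efficient server (Theorem~\ref{thm:fast}).
\end{itemize}

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:method} defines the problem and the servers, and Section~\ref{sec:analysis} analyzes them. Section~\ref{sec:inst} gives the efficient instantiation, and Section~\ref{sec:concl} concludes.

\section{Related Work}
\label{sec:related}

\textbf{Learning with a private pretrained model.} \aug{}~\cite{augfl} and offsite-tuning~\cite{offsite} avoid shipping the full PM, but do not bound what clients can infer about it. Cryptographic fine-tuning~\cite{veiltune,heoft} conceals the computation. We study the information in the delivered models, which cryptography does not remove. The linear model of Section~\ref{sec:linear} is the usual model for the benefit of a shared representation~\cite{tjj,du,collins}.

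\textbf{Model extraction.} Following the attacks of Tram\`er \etal~\cite{tramer}, defenses have monitored query histories~\cite{prada} or demanded proofs of work calibrated to leakage~\cite{pow}. Shafran \etal~\cite{shafran} found experimentally that the attacker's own data dominate its success. Karchmer~\cite{karchmer} proved limits on efficient monitoring. Wang \etal~\cite{wyd} analyzed perturbation against batch queries, and Diao \etal~\cite{lads} analyzed shared sampling randomness against multi-account distillers that minimize empirical risk.

The closest theory is that of Ghazi \etal~\cite{gms}. Besides the impossibility result above, they study memoryless servers and construct a stateful defense for hashed parities, assuming hardness of learning parity with noise in the random-oracle model. Like them, we allow the protected model to be drawn from a prior. Our guarantees hold for every prior and need no hardness assumption. There is no conflict with their impossibility result, since their adversary samples honest queries for free, while we count the real data it holds.

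\textbf{Techniques.} Answering from a public hypothesis until it fails is the idea behind private multiplicative weights~\cite{pmw} and the Ladder~\cite{ladder}. There, updates are limited because the public hypothesis can improve only so often. Here they are limited by the information of the party asking. Rejection based on a likelihood ratio to a safe model appears in~\cite{naf}. Our learning and privacy guarantees use the standard analyses of Gibbs posteriors~\cite{catoni} and the exponential mechanism~\cite{mt}. The attack on memoryless servers uses the identity behind the score attack~\cite{cwz}. The efficient server resembles similarity-based monitors~\cite{prada}, and its analysis uses the high rank of nearly identity matrices~\cite{alon}.

\section{Pretrained-Model-Aided Learning with Bounded Exposure}
\label{sec:method}

We first describe the service and the adversary, and then the two servers.

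\subsection{Problem Formulation}

The server holds a PM $W$ with a public prior $\pi$. Clients want a student model $h\in\cH$. The PM enters through a probability distribution $p_W$ on $\cH$, and the map $W\mapsto p_W$ is public. All spaces are Polish, all maps and kernels are measurable, and information is measured in nats.

A \textit{session} is one complete training run. The clients supply a \textit{score} $f:\cH\to(0,1]$ and receive a reply. For a distribution $\nu$ on $\cH$, write
\begin{align*}
\nu(f)\doteq\int f\,d\nu,\qquad \nu^f(dh)\doteq\frac{f(h)\nu(dh)}{\nu(f)}.
\end{align*}
An unprotected server returns $h\sim p_W^f$. Honest clients with records $S=(z_1,\dots,z_m)$ and a loss $\ell\in[0,1]$ use
\begin{align}
\label{eq:score}
f_S(h)=\exp\Big(-\epsilon\sum\nolimits_{i=1}^m\ell(h,z_i)\Big).
\end{align}
If $-\ln p_W$ is a multiple of the transfer regularizer, this is the sampling form of the objective in~\cite{augfl}. To recover its personalization, let a record be one client's support and query sets, and let $\ell$ be the loss after local adaptation. The score may be uploaded or evaluated under secure computation. In either case the clients see only the reply.

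\begin{definition}[Coalition]
A coalition starts with a random variable $Z$ containing all its real data, other knowledge, and random coins. Its \textit{budget} is
\begin{align*}
b\doteq\E\,\KL(P_{W|Z}\Vert\pi)<\infty.
\end{align*}
It chooses each score $f_t$ as an arbitrary function of its view $\cV_{t-1}$, which consists of $Z$ and its earlier replies. Its final view is $\cV$, and the \textit{exposure} is $I(W;\cV)$.
\end{definition}

If $W\sim\pi$, then $b=I(W;Z)$. For example, $M$ labels from a finite set $\mathcal Y$, on inputs independent of $W$, give $b\le M\ln|\mathcal Y|$. If $\pi$ is misspecified, $b$ also includes $\KL(P_W\Vert\pi)$. The server runs at most $T$ sessions in total.

To see the difficulty, consider the global update of \aug{}. In the notation of~\cite{augfl}, it rearranges to
\begin{align*}
\lambda\nabla R_h(\theta^t,\theta_p)=\sum\nolimits_i(y_i^t+\rho_i\theta_i^t-\rho_i\theta^{t+1}).
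\end{align*}
The clients jointly know the right side. For the regularizer $\Vert\theta-\theta_p\Vert^2$ analyzed there, one round reveals the PM $\theta_p$ to clients with $b=0$.

\subsection{\name{}: Charging for Knowledge Transfer}

A \textit{ledger} $K$ is a finite sequence of student models, and $K+h$ is $K$ with $h$ appended. Let $\pi_K$ be the posterior of $W$ that would result if the entries of $K$ were independent draws from $p_W$. Let $q_K$ be the corresponding prediction of the next draw. Formally, $\pi_\emptyset=\pi$, $q_K=\int p_w\,\pi_K(dw)$, and
\begin{align}
\label{eq:bayes}
\pi_K(dw)\,p_w(dh)=q_K(dh)\,\pi_{K+h}(dw).
\end{align}
Thus $q_K$ is an imitation of the PM that any holder of $K$ can build. Fix a price $\lambda>0$ and a slack $\delta\in(0,1]$, and define
\begin{align}
\label{eq:R}
\eta\doteq\frac{\delta e^{-\lambda}}{T},\qquad
R(K,f)\doteq\frac{\eta\,p_W(f)}{q_K(f)}.
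\end{align}
We have $R(K,f)\ge1$ when the PM explains the score at least $1/\eta$ times better than the imitation does.

\textbf{1) One federation.} As in~\cite{augfl}, suppose the server faces a single federation, all of which may collude. Algorithm~\ref{alg:closed} keeps one ledger. It answers from the PM when $R$ is large and from the imitation when $R$ is small. A reply $(1,h)$ is called a \textit{release}.

\begin{algorithm}[t]
\caption{\name{} for one federation}
\label{alg:closed}
$K\leftarrow\emptyset$\;
\For{each submitted score $f$}{
Draw $c\in\{0,1\}$ with $\Pr(c=1)=\frac{R(K,f)}{1+R(K,f)}$\;
\eIf{$c=1$}{Draw $h\sim p_W^f$ and set $K\leftarrow K+h$\;}{Draw $h\sim q_K^f$\;}
Reply $(c,h)$\;
}
\end{algorithm}

\textbf{2) Anonymous users.} With many unrelated users, a shared ledger would let an attacker profit from the data of others. Separate ledgers would fail too, since an attacker can open many accounts. Algorithm~\ref{alg:open} instead regards every sequence of fewer than $r$ past answers as the ledger of a possible coalition. A ledger gains weight when it is extended by a session that it could already explain. The server refuses a session if the new weights would sum to more than one. The exponent $\alpha>0$ limits the influence of ledgers that fit honest data by chance.

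\begin{algorithm}[t]
\caption{\name{} for anonymous users}
\label{alg:open}
$\mathcal L\leftarrow$ the list with the single entry $(\emptyset,1)$\;
\For{each submitted score $f$}{
For each $(K,\omega_K)\in\mathcal L$, set $\omega'_K\leftarrow\omega_K R(K,f)^{-\alpha}$\;
\eIf{$\sum_K\omega'_K>1$}{Reply $(0,\bot)$\;}{
Draw $h\sim p_W^f$ and reply $(1,h)$\;
For each old entry with $|K|+1<r$, add $(K+h,\omega'_K)$ to $\mathcal L$, keeping all old entries\;}
}
\end{algorithm}

\section{Performance Analysis}
\label{sec:analysis}

We begin with the inequality on which all our security bounds rest. We apply it to the two servers, and then determine the cost of copying a linear representation.

\subsection{Exposure Budget}

Number the coalition's own sessions by $t$, and pad its replies $(c_t,h_t)$ with $(0,\bot)$ to length $T$. Let $K_t$ be the sequence of models released to it before session $t$. Let $K$ be the final sequence and $N=|K|$.

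\begin{definition}[Guarded interaction]
\label{def:guard}
An interaction is guarded if the following two conditions hold.
\begin{enumerate}[(G1)]
\item Given $(W,\cV_{t-1},c_t)$, the law of $h_t$ is $p_W^{f_t}$ if $c_t=1$, and depends only on $\cV_{t-1}$ if $c_t=0$.
\item Almost surely,
\begin{align*}
\prod_{t=1}^T\Pr(c_t\mid W,\cV_{t-1})\le\prod_{t:c_t=1}R(K_t,f_t).
\end{align*}
\end{enumerate}
\end{definition}

The left side of (G2) is at most one, so it is enough that the right side be at least one.

\begin{theorem}[Exposure budget]
\label{thm:budget}
In a guarded interaction, let $\Delta\doteq\E\,\KL(P_{W|\cV}\Vert\pi_K)$. Then
\begin{align}
\label{eq:budget}
\lambda\,\E N+\Delta\le b+\delta.
\end{align}
If $\cH$ is finite, then also
\begin{align}
\label{eq:exposure}
I(W;\cV)\le(b+\delta)\Big(1+\frac{\ln(T|\cH|/\delta)}{\lambda}\Big).
\end{align}
\end{theorem}

\begin{proof}
Let $\iota(w,z)=\ln(dP_{W|Z=z}/d\pi)(w)$, so that $\E\iota=b$. Let $\nu_t$ be the law of $h_t$ when $c_t=0$. By the chain rule and (G1), the joint law of $(W,\cV)$ is
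\begin{align*}
P={}&e^{\iota}P_Z(dz)\,\pi(dw)\prod_t\Pr(c_t\mid w,\cV_{t-1})\\
&\cdot\prod_{c_t=1}\frac{f_t(h_t)p_w(dh_t)}{p_w(f_t)}\prod_{c_t=0}\nu_t(dh_t).
\end{align*}
Applying (G2) cancels every normalizer $p_w(f_t)$:
\begin{align*}
P\le{}&e^{\iota}\eta^NP_Z(dz)\,\pi(dw)\\
&\cdot\prod_{c_t=1}\frac{f_t(h_t)p_w(dh_t)}{q_{K_t}(f_t)}\prod_{c_t=0}\nu_t(dh_t).
\end{align*}
Apart from $e^\iota$, the variable $w$ now occurs only in $\pi(dw)\prod p_w(dh_t)$. Using \eqref{eq:bayes} once for each release gives
\begin{align}
\label{eq:dom}
P\le e^{\iota}\eta^NP_Z(dz)\prod_{c_t=1}q_{K_t}^{f_t}(dh_t)\prod_{c_t=0}\nu_t(dh_t)\,\pi_K(dw).
\end{align}

Define a probability law $Q$ by the following simulation. Draw $Z\sim P_Z$ and run the coalition. Draw the bits $c_t$ independently, with odds $\delta/T$ for the value one. Draw $h_t$ from $q_{K_t}^{f_t}$ if $c_t=1$, and from $\nu_t$ otherwise. Only at the end, draw $W\sim\pi_K$. On histories that cannot occur under $P$, define $f_t$ and $\nu_t$ arbitrarily. Then $Q$ is the right side of \eqref{eq:dom} with $e^\iota\eta^N$ replaced by $(\delta/T)^N(1+\delta/T)^{-T}$. Hence
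\begin{align*}
\frac{dP}{dQ}\le\exp(\iota-\lambda N+\delta),
\end{align*}
and $\KL(P\Vert Q)\le b-\lambda\E N+\delta$. Since $Q_{W|\cV}=\pi_K$, the chain rule for relative entropy gives $\Delta\le\KL(P\Vert Q)$. This proves \eqref{eq:budget}.

For \eqref{eq:exposure}, let $Q'$ be the law of the replies given $Z$ in the same simulation, but with released models drawn uniformly from $\cH$. The true law of the replies given $(W,Z)$ has density at most $e^\delta(T|\cH|/\delta)^N$ with respect to $Q'$. As $Q'$ does not depend on $W$,
\begin{align*}
I(W;\cV\mid Z)\le\delta+\E N\cdot\ln(T|\cH|/\delta).
\end{align*}
Add $I(W;Z)\le b$ and use $\E N\le(b+\delta)/\lambda$.
\end{proof}

The term $\Delta$ accounts for everything the coalition knows beyond its released models, including what it infers from refusals and from its choice of scores. Both terms of \eqref{eq:budget} are paid from the same budget. This bounds the chance of copying the PM under any definition of a copy.

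\begin{corollary}
\label{cor:clone}
Suppose that, for every ledger $K$ with $|K|<r$, any fixed guess is a copy of $W\sim\pi_K$ with probability at most $e^{-H}$, where $H>0$. Then a coalition in a guarded interaction outputs a copy with probability at most
\begin{align*}
\frac{b+\delta+\ln2}{\min\{\lambda r,H\}}.
\end{align*}
\end{corollary}

\begin{proof}
For a view with $N<r$, data processing gives $H\Pr(\text{copy}\mid\cV)\le\KL(P_{W|\cV}\Vert\pi_K)+\ln2$. Also $\lambda r\Pr(N\ge r)\le\lambda\E N$. Average the first bound, add the second, and apply \eqref{eq:budget}.
\end{proof}

\subsection{Knowledge Transfer}

For a distribution $\cD$ of records, let $L_\cD(h)=\E_{z\sim\cD}\ell(h,z)$. The standard benchmark for learning with the PM in hand is
\begin{align*}
\OPT_W(\cD)\doteq\inf_\nu\Big\{\E_{h\sim\nu}L_\cD(h)+\frac{\KL(\nu\Vert p_W)}{\epsilon m}\Big\}.
\end{align*}
It is within $\epsilon$ of the best risk whenever $p_W$ puts mass at least $e^{-\epsilon^2m}$ on optimal students. Learning a finite class from scratch to excess risk $\epsilon$ takes order $\epsilon^{-2}\ln|\cH|$ records in the worst case. We therefore call
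\begin{align*}
s\doteq\frac{\ln|\cH|}{\epsilon^2m}
\end{align*}
the \textit{savings factor}. A dataset is \textit{fresh} if, given $W$, $\cD$ and the server's current state, its records are independent draws from $\cD$.

\begin{theorem}[One federation]
\label{thm:closed}
Let $\lambda=\epsilon^2m/4$ and $T\le\delta e^{\lambda}/2$. For every $\pi$, $p_W$ and $\ell\in[0,1]$, Algorithm~\ref{alg:closed} has the following properties.
\begin{enumerate}[(i)]
\item Whatever happened earlier, a session with a fresh dataset and score \eqref{eq:score} returns $h$ with
\begin{align}
\label{eq:utility}
\E L_\cD(h)\le\OPT_W(\cD)+\epsilon.
\end{align}
\item For score \eqref{eq:score} and any current state, the reply and the new state are jointly $2\epsilon$-differentially private in the records.
\item A coalition controlling all $T$ sessions satisfies \eqref{eq:budget}. For finite $\cH$,
\begin{align*}
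I(W;\cV)\le(4s+2)(b+\delta).
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), fix $W$, $\cD$ and $K$. The returned model has law $\nu_S=\bar q^{f_S}$, where $\bar q=(q_K+\eta p_W)/(1+\eta)$. Let $L_S$ be the empirical risk. Hoeffding's lemma gives $\E_S\,e^{\epsilon m(L_\cD(h)-L_S(h))}\le e^{\epsilon^2m/8}$ for each $h$. By the Donsker--Varadhan and Jensen inequalities,
\begin{align*}
\E_S\E_{\nu_S}L_\cD\le\E_S\Big[\E_{\nu_S}L_S+\frac{\KL(\nu_S\Vert\bar q)}{\epsilon m}\Big]+\frac\epsilon8.
\end{align*}
The Gibbs distribution $\nu_S$ minimizes the bracket, so it may be replaced there by any fixed $\nu$. Moreover,
\begin{align*}
\KL(\nu\Vert\bar q)\le\KL(\nu\Vert p_W)+\ln(2/\eta),
\end{align*}
and $\ln(2/\eta)\le2\lambda=\epsilon^2m/2$. The risk is thus at most $\OPT_W(\cD)+5\epsilon/8$.

For (ii), the pair $(c,h)$ has density proportional to $f_S(h)$ with respect to the measure that equals $q_K$ on $\{c=0\}$ and $\eta p_W$ on $\{c=1\}$. Changing one record changes both $f_S$ and its normalizer by factors in $[e^{-\epsilon},e^\epsilon]$. The new ledger is a function of $K$ and $(c,h)$.

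For (iii), the server's ledger is the coalition's ledger, so (G1) holds. A release has probability at most $R(K_t,f_t)$, which gives (G2). Apply Theorem~\ref{thm:budget} with $\ln(T/\delta)\le\lambda$ and $\ln|\cH|=4s\lambda$.
\end{proof}

The bound does not grow with the size of the PM or, up to an exponential limit, with the number of sessions. The server does not need to know $b$. Note that $b$ here counts all real data used with the ledger, including those of honest members. The next result shows that the factor $s$ is necessary.

\begin{theorem}[Optimality]
\label{thm:opt}
Let $\cH=\{\pm1\}^n$, $0<\epsilon\le1/8$, and let $J\le e^{\epsilon^2m}$ be a positive integer. There are a PM prior, a map $p_W$, a loss, and $J$ honest datasets with total budget $b\le b_0\doteq64J\epsilon^2m$, such that every server satisfying \eqref{eq:utility} has
\begin{align*}
I(W;\cV)\ge s\,b_0/512.
\end{align*}
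\end{theorem}

\begin{proof}
Let $W=(w_1,\dots,w_J)$ consist of independent uniform sign vectors, and let $p_W$ be uniform on them. In task $\cD_j$, the input $x$ is uniform on $\{1,\dots,n\}$, and the label is $w_j(x)$ with probability $1/2+4\epsilon$. Use the zero--one loss and one session per task. With $\mathsf h$ the binary entropy,
\begin{align*}
b\le Jm\big(\ln2-\mathsf h(1/2+4\epsilon)\big)\le64J\epsilon^2m.
\end{align*}
We have $\OPT_W(\cD_j)\le L_{\cD_j}(w_j)+\epsilon$. The excess risk of $h$ over $w_j$ is $8\epsilon$ times the fraction of coordinates where they differ. By \eqref{eq:utility}, the expected fraction is at most $1/4$ for the $j$th answer. The $Jn$ bits of $W$ are independent, so Fano's inequality and concavity of $\mathsf h$ give
\begin{align*}
I(W;\cV)\ge Jn\big(\ln2-\mathsf h(1/4)\big)\ge Jn/8.
\end{align*}
Finally, $sb_0=64Jn\ln2\le64Jn$.
\end{proof}

\subsection{Anonymous Users}

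We now allow other sessions between those of the coalition. Their scores may depend on $W$ and on everything that has happened. The coalition sees only its own replies, and $b$ counts only its own knowledge. An honest score is one drawn independently of the server's state, given $W$.

\begin{theorem}[Anonymous users]
\label{thm:open}
For all $\pi$, $p_W$, $\alpha>0$ and $r\ge1$, and arbitrary other traffic, Algorithm~\ref{alg:open} has the following properties.
\begin{enumerate}[(i)]
\item The interaction with any coalition, stopped at its $r$th answer, is guarded. In particular, the coalition obtains $r$ answers with probability at most $(b+\delta)/(\lambda r)$.
\item Suppose an honest score satisfies $\E[R(K,f)^{-\alpha}\mid W]\le\chi$ for every $W$ and every ledger $K$ of fewer than $r$ models in the support of $p_W$. Then it is refused with probability at most $T\chi$. Otherwise it receives exactly the unprotected answer.
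\end{enumerate}
\end{theorem}

\begin{proof}
Condition (G1) holds because answers are fresh draws from $p_W^f$ and refusals are constant. By induction, as long as $|K_t|<r$, the list contains the coalition's ledger $K_t$ with weight
\begin{align*}
\prod_{t'<t:\,c_{t'}=1}R(K_{t'},f_{t'})^{-\alpha}.
\end{align*}
When a session is answered, every new weight is at most one. Applying this at the coalition's last answer gives $\prod_{c_t=1}R(K_t,f_t)\ge1$. If there is no answer, the product is empty and equals one. This proves (G2). Markov's inequality and \eqref{eq:budget} finish (i).

The initial weight is one, and each answer adds total weight at most one. So $\sum_K\omega_K\le T$ before every session. For an honest score, $\E\sum_K\omega'_K\le T\chi$, and Markov's inequality gives (ii).
\end{proof}

To interpret (ii), suppose that tasks are drawn from $p_W$, the score is the likelihood of the dataset $S$, and $\alpha<1$. Let $\Gamma$ be a lower bound on the R\'enyi divergence of order $1-\alpha$ between the laws of $S$ under $p_W$ and under any $q_K$ as in (ii). Then we can take $\chi=\eta^{-\alpha}e^{-\alpha\Gamma}$. The price $\lambda=\Gamma-(1+1/\alpha)\ln(T/\delta)$, if positive, gives refusal probability at most $\delta$. A coalition with $j$ honest datasets has $b\le jI(W;S)$. Whenever $\lambda$ is comparable to $I(W;S)$, it therefore gets $O(j)$ answers, which is the order obtained by honest use.

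\subsection{The Cost of Copying a Representation}
\label{sec:linear}

\begin{assumption}[Linear representation]
\label{ass:linear}
The PM is a uniformly random $k$-dimensional subspace $U\subset\R^d$, and $p_U=\cN(0,P_U/k)$, where $P_U$ is the orthogonal projection. Tasks $\theta$ are independent draws from $p_U$. A sample from task $\theta$ is $(x,\langle x,\theta\rangle+\zeta)$, with independent $x\sim\cN(0,I_d)$ and $\zeta\sim\cN(0,1)$. An honest session has $m$ samples from a new task, where $Ck\le m\le d$.
\end{assumption}

Below, $C$ and $c$ denote sufficiently large and sufficiently small absolute constants. A server has \textit{error} $\varepsilon$ if $\E\Vert h-\theta\Vert^2\le\varepsilon$ in every honest session, with a refusal counted as $h=0$. Even a client who knows $U$ has error of order $k/m$.

A coalition holds $M$ real samples, divided among any number of tasks. It outputs a subspace $\hat U$ of dimension at most $D$. Its success is the \textit{overlap}
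\begin{align*}
\ov(\hat U)\doteq\tr(P_{\hat U}P_U)/k,
\end{align*}
which is the expected fraction of a new task's signal that $\hat U$ captures. A blind guess achieves $D/d$.

A server is \textit{memoryless} if the final model of an honest session is a function of $U$, a secret key, that session's dataset, and fresh coins. The key is fixed before the tasks are drawn. This class contains \aug{} with any regularizer, also when combined with noise, rounding or encryption.

\textbf{The protocol.} Let $\tau=m/720$. Honest clients with data $(X,y)$ form $v_0=X^\top y/m$, a single aggregated gradient. They send $v=v_0$ if $\Vert v_0\Vert^2\le180d/m$, and $v=0$ otherwise. The score is $f_v(h)=\exp(-\tau\Vert h-v\Vert^2/2)$. Put
\begin{align*}
\sigma^2\doteq\frac{k}{\tau+k},\qquad\kappa\doteq\frac{\tau^2}{\tau+k}.
\end{align*}
Completing the square shows that a draw from $p_U^{f_v}$ is
\begin{align}
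\label{eq:answer}
h=(1-\sigma^2)P_Uv+\sigma g,\qquad g\sim\cN(0,P_U/k).
\end{align}
A session thus takes one round and $O(d)$ numbers of communication. We need three lemmas, whose proofs are in the Appendix.

\begin{lemma}
\label{lem:mgf}
Let $K$ be a ledger of at most $k$ vectors with span $V$. Then $\pi_K$ is uniform on the $k$-dimensional subspaces containing $V$. For every orthogonal projection $\Pi$ of rank at most $D$,
\begin{align*}
\E_{U\sim\pi_K}\exp\Big(\frac d8\tr(\Pi P_{U\cap V^\perp})\Big)\le2^{kD/2}.
\end{align*}
\end{lemma}

\begin{lemma}
\label{lem:honest}
Fix $U$ and a ledger $K$ of at most $k/2$ vectors in $U$. Let $V$ be their span and $F=U\cap V^\perp$.
\begin{enumerate}[(a)]
\item If $\Vert v\Vert^2\le180d/m$, then
\begin{align*}
q_K(f_v)/p_U(f_v)\le2^{k/2}\exp(-\kappa\Vert P_Fv\Vert^2/2).
\end{align*}
\item An honest message has $\Pr(\Vert P_Fv\Vert<1/4)\le Ce^{-c_0k}$, for an absolute constant $c_0>0$.
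\item A server that refuses an honest message with probability $\varphi$ and otherwise uses \eqref{eq:answer} has error at most $Ck/m+Ce^{-ck}+\sqrt{3\varphi}$.
\end{enumerate}
\end{lemma}

\begin{lemma}
\label{lem:overlap}
A coalition with $M$ samples has $b\le(M/2)\ln2$. If its interaction, stopped at its $r$th release, is guarded for some $r\le k$, then its output at the end of the full interaction satisfies
\begin{align*}
\E\ov(\hat U)\le(b+\delta)\Big(\frac1{\lambda r}+\frac8{kd}\Big)+\frac{3D}d.
\end{align*}
\end{lemma}

\begin{theorem}[Cost of copying]
\label{thm:linear}
Under Assumption~\ref{ass:linear}, the following hold.
\begin{enumerate}[(i)]
\item For $T\le e^{ck}$, Algorithm~\ref{alg:open} with suitable parameters has error at most $Ck/m+Ce^{-ck}$, and every coalition has
\begin{align*}
\E\ov(\hat U)\le\frac{C(M+1)}{km}+\frac{3D}d.
\end{align*}
Both bounds hold under arbitrary other traffic.
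\item Against any server with error $\varepsilon$, a coalition with $9km$ samples and $9k$ sessions achieves $\E\ov(\hat U)\ge1-9\varepsilon-e^{-k/2}$ with $D=9k$.
\item Let a memoryless server have error $\rho k/m\le\gamma\le1$, where $\rho\ge1$, and put $n=\lceil(\rho/\gamma)^3\rceil$. A coalition with $2nm$ samples and $2nk$ sessions achieves $\E\ov(\hat U)\ge1-48\gamma$ with $D=nk$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Part (i).} Take $\delta=1$, $\lambda=\tau/512$, $r=\lceil k/2\rceil$ and $\alpha=64c_0k/\tau$. By the choice of constants, $k\le\tau/128$ and $\ln T\le\lambda$. Thus $\kappa\ge\tau/2$ and $2^{k/2}/\eta\le e^{\tau/128}$. For an honest message and a ledger in $U$ with $|K|<r$, Lemma~\ref{lem:honest}(a) gives
\begin{align*}
R(K,f_v)^{-1}\le\exp\big(\tau/128-\tau\Vert P_Fv\Vert^2/4\big).
\end{align*}
This is always at most $e^{\tau/128}$. By Lemma~\ref{lem:honest}(b), it is at most $e^{-\tau/128}$ except with probability $Ce^{-c_0k}$. Hence
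\begin{align*}
\E R(K,f_v)^{-\alpha}\le e^{-c_0k/2}+Ce^{-c_0k}e^{c_0k/2}.
\end{align*}
For $T\le e^{c_0k/4}$, Theorem~\ref{thm:open}(ii) bounds the refusal probability by $(C+1)e^{-c_0k/4}$. Lemma~\ref{lem:honest}(c) gives the error. Theorem~\ref{thm:open}(i), Lemma~\ref{lem:overlap} and $m\le d$ give the overlap.

\textit{Part (ii).} Let $B\in\R^{d\times k}$ be an orthonormal basis of $U$. Note that
\begin{align}
\label{eq:miss}
1-\ov(\hat U)=\Vert(I-P_{\hat U})B\Vert_\Fr^2/k.
\end{align}
Run honest sessions on $9k$ tasks, and let $\hat U$ be the span of the answers. The tasks are the columns of $BG$, where $G$ is a $k\times9k$ matrix with independent $\cN(0,1/k)$ entries. Its least singular value is at least one, except with probability $e^{-k/2}$. On that event,
\begin{align*}
\Vert(I-P_{\hat U})B\Vert_\Fr^2\le\Vert(I-P_{\hat U})BG\Vert_\Fr^2\le\sum\nolimits_j\Vert\theta_j-h_j\Vert^2.
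\end{align*}
The last sum has mean at most $9k\varepsilon$.

\textit{Part (iii).} The attack resubmits random halves of the same data. For each of $n$ tasks, arrange $2m$ samples in pairs $(z_i^+,z_i^-)$. Draw a uniform $\omega\in\{\pm\}^m$ and set $S_\omega=(z_i^{\omega_i})_{i\le m}$. Writing $A(S)$ for the model obtained by running the protocol honestly on $S$, compute
\begin{align*}
Y=\big(A(S_\omega)-A(S_{-\omega})\big)/2.
\end{align*}
Repeat $k$ times per task, and let $\hat U$ be the span of the $nk$ vectors $Y$. We construct a matrix close to $B$ whose columns lie in $\hat U$. This matrix is used only in the analysis.

Condition on $U$ and the key, and let $e$ be the conditional error, so that $\E e\le\rho k/m$. Write $\theta=Ba$ with $a\sim\cN(0,I_k/k)$. For a sample with input $x$ and noise $\zeta$, put $\psi(z)=\zeta B^\top x$, and let $\psi(S)$ be the sum over $S$. We use Bessel's inequality in the form
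\begin{align}
\label{eq:bessel}
\Vert\E\,Y_1Y_2^\top\Vert_\Fr^2\le\E\Vert Y_1\Vert^2\,\Vert\E\,Y_2Y_2^\top\Vert_\op.
\end{align}

\textit{1) The mean.} The posterior of $a$ given $S$ is Gaussian, and the gradient of its log-density is $\psi(S)-ka$. This gradient has conditional mean zero given $S$. Therefore
\begin{align*}
\E\,A(S)\psi(S)^\top&=k\,\E\,A(S)a^\top\\
&=B+k\,\E(A(S)-\theta)a^\top.
\end{align*}
Let $\xi=\psi(S_\omega)-\psi(S_{-\omega})$. Given $a$, the two halves are independent honest datasets, and $\psi$ has mean zero. So $\E\,Y\xi^\top=\E\,A(S)\psi(S)^\top$, and \eqref{eq:bessel} yields
\begin{align}
\label{eq:b1}
\Vert\E\,Y\xi^\top-B\Vert_\Fr^2\le ke.
\end{align}
We also have $\E\Vert Y\Vert^2\le e$.

\textit{2) Truncation.} Let $\Lambda=\rho/\gamma$. Let $Y'=Y$ if $\Vert Y\Vert^2\le\Lambda^2e$, and $Y'=0$ otherwise. Then $\Pr(Y'\ne Y)\le\Lambda^{-2}$. For a unit vector $u$, the variable $\langle u,\xi\rangle$ is a sum of $2m$ independent products of two independent standard normals. Its fourth moment is $12m^2+12m\le25m^2$. Apply \eqref{eq:bessel} to $Y$ and $\xi\,1\{Y'\ne Y\}$, followed by Cauchy--Schwarz:
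\begin{align}
\label{eq:b2}
\Vert\E(Y-Y')\xi^\top\Vert_\Fr^2\le5me/\Lambda.
\end{align}
Define $\psi'(z)=\psi(z)1\{\zeta^2\le\Lambda\}$, and define $\xi'$ from $\psi'$ as $\xi$ was defined from $\psi$. The vector $\xi-\xi'$ has second-moment matrix $2m\,\E[\zeta^21\{\zeta^2>\Lambda\}]I_k\preceq(6m/\Lambda)I_k$. Hence
\begin{align}
\label{eq:b3}
\Vert\E\,Y'(\xi-\xi')^\top\Vert_\Fr^2\le6me/\Lambda.
\end{align}
Let $\hat B$ be the average of $Y'\xi'^\top$ over the $nk$ trials. Its columns lie in $\hat U$. By \eqref{eq:b1}--\eqref{eq:b3},
\begin{align}
\label{eq:bias}
\Vert\E\hat B-B\Vert_\Fr^2\le3ke+33me/\Lambda.
\end{align}

\textit{3) The variance.} Write $\xi'=\Psi\omega$, where the $i$th column of $\Psi$ is $\psi'(z_i^+)-\psi'(z_i^-)$. Applying \eqref{eq:bessel} conditionally on the task and its $2m$ samples gives
\begin{align*}
\Vert\E[Y'\xi'^\top\mid\text{task, samples}]\Vert_\Fr^2\le\Lambda^2e\,\Vert\Psi\Vert_\op^2.
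\end{align*}
Given the noise variables, $\Psi$ has the law of $G\Sigma$, where $G$ is a standard Gaussian $k\times m$ matrix and $\Sigma$ is diagonal. Here $\Vert\Sigma\Vert_\op^2\le2\Lambda$ and $\E\Vert\Sigma\Vert_\Fr^2\le2m$. For fixed $\Sigma$, the Chevet--Gordon inequality~\cite[Prop.~10.1]{hmt} states that $\E\Vert G\Sigma\Vert_\op\le\Vert\Sigma\Vert_\Fr+\sqrt k\Vert\Sigma\Vert_\op$. By the Gaussian Poincar\'e inequality, the variance of $\Vert G\Sigma\Vert_\op$ is at most $\Vert\Sigma\Vert_\op^2$. Since $k\Lambda\le m$,
\begin{align*}
\E\Vert\Psi\Vert_\op^2\le4m+6k\Lambda\le10m.
\end{align*}
Also $\E\Vert Y'\xi'^\top\Vert_\Fr^2\le2mk\Lambda^2e$. The tasks are independent, and the $k$ trials of a task are conditionally independent. Therefore
\begin{align}
\label{eq:var}
\E\Vert\hat B-\E\hat B\Vert_\Fr^2\le\frac{10m\Lambda^2e}n+\frac{2mk\Lambda^2e}{nk}\le\frac{12me}\Lambda.
\end{align}

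Add \eqref{eq:bias} and \eqref{eq:var}, and average over $U$ and the key. Since $\E e\le\gamma$ and $m\E e/\Lambda\le\gamma k$, we get $\E\Vert\hat B-B\Vert_\Fr^2\le48\gamma k$. As $\Vert(I-P_{\hat U})B\Vert_\Fr\le\Vert\hat B-B\Vert_\Fr$, the claim follows from \eqref{eq:miss}.
\end{proof}

Call $\hat U$ a copy if it has dimension at most $d/12$ and expected overlap at least $3/4$, and let $k$, $m/k$ and $d/k$ be large. Without a server, copying needs $\Omega(kd)$ samples, by Lemma~\ref{lem:overlap} with $\lambda\to\infty$. Against a memoryless server with error $O(k/m)$, it needs only $O(m)$, and the attack is efficient. \name{} raises the cost to $\Theta(km)$, which by part (ii) is the most an accurate server can enforce. Optimal protection therefore requires memory across sessions.

\section{Practical Instantiation}
\label{sec:inst}

The list in Algorithm~\ref{alg:open} can be exponentially long. When data are scarce, so that $m=\Theta(k)$, pairwise comparisons do almost as well.

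Let $\mu=\sqrt{8\ln T/k}$, and write $\hat u=u/\Vert u\Vert$. The server keeps a list of unit vectors, initially empty. On a message $v$, it computes $u=P_Uv$. It refuses if $\Vert v\Vert^2>180d/m$, if $\Vert u\Vert<1/4$, or if $|\langle\hat u,w\rangle|>\mu$ for some stored $w$. Otherwise it answers by \eqref{eq:answer} and stores both $\hat u$ and the noise direction $\hat g$. In a basis of $U$, a session takes $O(dk+Tk)$ arithmetic operations.

\begin{theorem}[Efficient server]
\label{thm:fast}
Under Assumption~\ref{ass:linear}, let $2\le T\le e^{ck^2/m}$. Under arbitrary other traffic, this server has error at most $Ck/m+C/T$, and every coalition has
\begin{align*}
\E\ov(\hat U)\le\frac{C(M+1)\,m\ln T}{k^3}+\frac{3D}d+\frac CT.
\end{align*}
\end{theorem}

\begin{proof}
A uniform unit vector in $U$ has inner product exceeding $\mu$ in absolute value with a fixed unit vector with probability at most $2e^{-k\mu^2/2}=2T^{-4}$. For an honest message with $u\ne0$, the vector $\hat u$ is uniform in $U$ by rotational symmetry. At most $2T$ vectors are stored. Lemma~\ref{lem:honest}(b), with the empty ledger, now bounds the refusal probability by $4T^{-3}+Ce^{-c_0k}$. Lemma~\ref{lem:honest}(c) gives the error.

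For security, take $\delta=1$, $\lambda=k$ and $r=\lfloor\sigma^2/(64\mu)^2\rfloor$. By the choice of constants,
\begin{align*}
\sigma\le\frac1{3000},\quad\eta\ge e^{-2k},\quad\frac{ck^2}{m\ln T}\le r\le\frac k2.
\end{align*}
Index the coalition's first answers by $j\le r$. Let a superscript $\perp$ on $u_j$, $g_j$ or $h_j$ denote the component orthogonal to $h_1,\dots,h_{j-1}$. Consider the event that, for every such $j$,
\begin{align*}
\Vert g_j\Vert\le2,\quad\Vert g_j^\perp\Vert^2\ge\tfrac14,\quad|\langle u_j^\perp,g_j\rangle|\le\tfrac\sigma8\Vert u_j^\perp\Vert,
\end{align*}
and $|\langle\hat g_j,w\rangle|\le\mu$ for $w=\hat u_j$ and for every earlier stored $w$. Each $g_j$ is fresh, so one answer violates these conditions with probability at most
\begin{align*}
e^{-k/2}+e^{-k/32}+2e^{-k\sigma^2/128}+4T^{-3}\le CT^{-2}.
\end{align*}
The event thus has probability at least $1-C/T$. We work on it below.

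Consider the first $n\le r$ answers, with span $V$. The $2n$ unit vectors $\hat u_j,\hat g_j$ have pairwise inner products at most $\mu$ in absolute value. Their Gram matrix is $I+E$ with $\Vert E\Vert_\Fr\le2n\mu$. Since $\dim V\le n$, the sum of their squared projections on $V$ is at most the sum of the $n$ largest eigenvalues of $I+E$. Hence
\begin{align}
\label{eq:upper}
\sum_{j\le n}\big(\Vert P_V\hat u_j\Vert^2+\Vert P_V\hat g_j\Vert^2\big)
&\le n+2\mu n^{3/2}\nonumber\\
&\le n(1+\sigma/32).
\end{align}

We next bound each term from below. Since $\Vert u_j\Vert\ge1/4$,
\begin{align}
\label{eq:low1}
\Vert P_V\hat u_j\Vert^2\ge1-16\Vert u_j^\perp\Vert^2.
\end{align}
The vector $h_j^\perp=(1-\sigma^2)u_j^\perp+\sigma g_j^\perp$ lies in $V$, and its squared norm is at most $\beta_j\doteq2\Vert u_j^\perp\Vert^2+8\sigma^2$. If $\Vert u_j^\perp\Vert\le1$, then $\langle h_j^\perp,g_j\rangle\ge\sigma/4-\sigma/8$, and so $\Vert P_V\hat g_j\Vert^2\ge\sigma^2/(256\beta_j)$. The arithmetic--geometric mean inequality gives
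\begin{align}
\label{eq:low2}
\Vert P_V\hat g_j\Vert^2\ge\sigma/8-\beta_j.
\end{align}
If $\Vert u_j^\perp\Vert>1$, this holds because its right side is negative. Combining \eqref{eq:upper}--\eqref{eq:low2} with $8\sigma^2\le\sigma/32$ yields
\begin{align*}
\sum\nolimits_{j\le n}\Vert u_j^\perp\Vert^2\ge n\sigma/288.
\end{align*}
As $\kappa\ge k/(2\sigma^2)$, Lemma~\ref{lem:honest}(a) shows that the product of the ratios $q_{K_t}(f_t)/p_U(f_t)$ over these $n$ answers is at most
\begin{align*}
2^{kn/2}e^{-kn/(1152\sigma)}\le e^{-2kn}\le\eta^n.
\end{align*}
Thus $\prod R(K_t,f_t)\ge1$ over the first $n$ answers, for every $n\le r$.

For the analysis, modify the server so that it also refuses any of the coalition's first $r$ answers that would make this product smaller than one. That decision is made before $g$ is drawn, so the modified interaction, stopped at the $r$th answer, is guarded. With the same randomness, it coincides with the real interaction on the event above. Apply Lemma~\ref{lem:overlap} to it and add $C/T$.
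\end{proof}

For $m=\Theta(k)$ and large $T$, copying therefore costs $\Omega(k^2/\ln T)$ real samples. The optimum is $\Theta(k^2)$, while a rate-optimal memoryless server enforces only $O(k)$.

\section{Conclusion}
\label{sec:concl}

A server can pass on the data savings of a PM while tying its exposure to the real data that clients hold. For a savings factor $s\ge1$, the optimal worst-case amplification of their knowledge is $\Theta(s)$. For linear representations, the best server makes copying as costly as honest use, and no memoryless server comes close.

The results are theoretical, and three limitations remain. Security is relative to a prior on the PM, with any error in that prior charged to the attacker's budget. The general servers need posterior predictive distributions, which we do not know how to compute for large networks. Finally, the anonymous server may refuse honest clients when a few past answers already solve their task. Efficient general servers, and anonymous servers that never refuse, are left open.

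\appendix

We use the following standard tail bounds here and in Theorems~\ref{thm:linear} and~\ref{thm:fast}. For a standard Gaussian $n_1\times n_2$ matrix with $n_1\ge n_2$, the largest singular value exceeds $\sqrt{n_1}+\sqrt{n_2}+t$ with probability at most $e^{-t^2/2}$. The same bound holds for the least singular value falling below $\sqrt{n_1}-\sqrt{n_2}-t$. An average of $m$ independent variables with bounded subexponential norms deviates from its mean by a fixed constant with probability at most $2e^{-cm}$ (Bernstein's inequality). See~\cite{vershynin} for these. A Chernoff bound gives $\Pr(\chi_n^2\le n/2)\le e^{-n/16}$.

\section*{Proof of Lemma~\ref{lem:mgf}}

Suppose that $U$ is uniform among subspaces containing $V$, and that $h\sim p_U$. The joint law of $(U,h)$ is invariant under orthogonal maps fixing $V$ pointwise. Hence the law of $U$ given $h$ is invariant under those maps that also fix $h$. These act transitively on the $k$-dimensional subspaces containing $V$ and $h$, so the conditional law is uniform on them. The first claim follows by induction from \eqref{eq:bayes}.

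Let $j=\dim V$, and let $G$ have $k-j$ independent $\cN(0,P_{V^\perp})$ columns. Its range $F$ has the law of $U\cap V^\perp$. The norm $\Vert G\Vert_\Fr$ is independent of $F$, and given $F$ the law of $G$ is invariant under rotations of $F$. Comparing traces gives
\begin{align*}
\E[GG^\top\mid F]=(d-j)P_F.
\end{align*}
Since $d-j\ge d/2$, Jensen's inequality yields
\begin{align*}
\E\,e^{d\tr(\Pi P_F)/8}&\le\E\,e^{\tr(\Pi GG^\top)/4}\\
&=\det\big(I-P_{V^\perp}\Pi P_{V^\perp}/2\big)^{-(k-j)/2}.
\end{align*}
The matrix $P_{V^\perp}\Pi P_{V^\perp}$ has rank at most $D$ and eigenvalues in $[0,1]$. The last expression is therefore at most $2^{kD/2}$.

\section*{Proof of Lemma~\ref{lem:honest}}

(a) A Gaussian integral gives
\begin{align*}
p_U(f_v)=\sigma^k\exp\big(-\tau\Vert v\Vert^2/2+\kappa\Vert P_Uv\Vert^2/2\big).
\end{align*}
Also $q_K(f_v)=\E_{U'\sim\pi_K}p_{U'}(f_v)$. Both $U$ and $U'$ contain $V$, so the component of $v$ in $V$ cancels:
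\begin{align*}
\frac{q_K(f_v)}{p_U(f_v)}=e^{-\kappa\Vert P_Fv\Vert^2/2}\,\E_{U'}e^{\kappa\Vert P_{U'\cap V^\perp}v\Vert^2/2}.
\end{align*}
We have $\kappa\Vert v\Vert^2/2\le90\tau d/m=d/8$. Lemma~\ref{lem:mgf}, with $\Pi$ the projection on the span of $v$, bounds the expectation by $2^{k/2}$.

(b) Except with probability $e^{-k/2}+2e^{-m/2}$,
\begin{align*}
\Vert\theta\Vert\le2,\quad\Vert X\Vert_\op\le3\sqrt d,\quad\Vert y\Vert^2\le20m.
\end{align*}
In that case $\Vert v_0\Vert^2\le180d/m$, so $v=v_0$. Since $\dim F\ge k/2$, we have $\Vert P_F\theta\Vert\ge1/2$ except with probability $e^{-k/32}$. Fix such a $\theta$ with $\Vert\theta\Vert\le2$, and let $u=P_F\theta/\Vert P_F\theta\Vert$. Then $\langle u,v_0\rangle$ is the average of $m$ independent variables $\langle u,x_i\rangle y_i$. Each has mean $\Vert P_F\theta\Vert\ge1/2$ and is a product of Gaussians with variances at most $1$ and $5$. By Bernstein's inequality, $\Vert P_Fv_0\Vert\ge\langle u,v_0\rangle\ge1/4$ except with probability $2e^{-cm}$. A union bound proves (b).

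(c) Gaussian moments give
\begin{align*}
\E\Vert P_Uv_0-\theta\Vert^2=\frac{(k+1)\E\Vert\theta\Vert^2+k}m\le\frac{3k}m
\end{align*}
and $\E\Vert\theta\Vert^4\le3$. By Cauchy--Schwarz and the bound on $\Pr(v\ne v_0)$ from (b), $\E\Vert P_Uv-\theta\Vert^2\le3k/m+Ce^{-ck}$. For the answer \eqref{eq:answer},
\begin{align*}
h-\theta=(1-\sigma^2)(P_Uv-\theta)-\sigma^2\theta+\sigma g,
\end{align*}
and $\sigma^2\le720k/m$. Its mean squared norm is thus at most $Ck/m+Ce^{-ck}$. Refusals add at most $\E[\Vert\theta\Vert^21\{\text{refusal}\}]\le\sqrt{3\varphi}$.

\section*{Proof of Lemma~\ref{lem:overlap}}

The inputs are independent of $U$ and of the tasks. Each label has variance two, and given the inputs and tasks the labels are independent Gaussians of variance one. Data processing and the Gaussian maximum-entropy bound give
\begin{align*}
b\le I(\text{tasks};\text{labels}\mid\text{inputs})\le(M/2)\ln2.
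\end{align*}

Let $\cV$, $K$ and $N$ refer to the stopped interaction, and let $V$ be the span of $K$. If $N=r$, then $\ov(\hat U)\le1=N/r$. If $N<r$, then $\hat U$ is a function of $\cV$, and $V\subset U$ gives
\begin{align*}
\ov(\hat U)\le\frac Nr+\frac1k\tr(P_{\hat U}P_{U\cap V^\perp}).
\end{align*}
For each such view, the Donsker--Varadhan inequality and Lemma~\ref{lem:mgf} imply
\begin{align*}
&\frac d8\,\E\big[\tr(P_{\hat U}P_{U\cap V^\perp})\mid\cV\big]\\
&\qquad\le\KL(P_{U|\cV}\Vert\pi_K)+\frac{kD}2\ln2.
\end{align*}
Averaging over views yields
\begin{align*}
\E\ov(\hat U)\le\frac{\E N}r+\frac{8\Delta}{kd}+\frac{4D\ln2}d.
\end{align*}
The lemma follows from \eqref{eq:budget} and $4\ln2<3$.

\end{document}
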